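# When Divergent Information Suffices for Consistent Regression and Sequential Classification Under Partial Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines when a regression model can be learned under the sole assumption that the accumulated Kullback–Leibler information diverges. The predictors follow an unknown process that may react to past responses. Three results are proved for canonical generalized linear models with an intercept and a compact predictor set. First, for categorical responses, some prior is almost surely consistent at every parameter and under every such process if and only if the predictor set is finite. Second, some estimator has this property if and only if the affine functions on the predictor set form countably many classes, where two functions share a class when their absolute values are comparable. Otherwise, even consistency in probability is unattainable. Third, if the predictor set contains a segment, information of order $\log T$ is insufficient for every estimator, even under a known feedback rule. A corresponding necessary and sufficient condition is proved for sequential classification of binary responses. It compares a known model with any family of uniformly bounded logits that is continuously indexed by a complete separable metric space.**

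***Index Terms*— Adaptive design, Bayes factor, Lai–Wei condition, panel data, partial likelihood, posterior consistency, sequential classification.**

## I. Introduction

REGRESSION models of panel data describe a response in terms of its own lags, external variables, and operating conditions. The external variables are often set by an operator or a controller whose behavior is unknown. Inference then rests on the partial likelihood [2], [3], which leaves the predictor process unspecified.

Sarkar and Dunson [4] proved posterior consistency of a tensor model for ergodic Markov chains. Xiong, Fu, and Ray [1] added exogenous variables and stated a consistency theorem for nonstationary processes. Their theorem assumes that the accumulated information diverges at a controlled rate, together with a variance condition and a neighborhood condition. They list the characterization of such assumptions as an open problem. Divergence is necessary already for fixed designs [5], [6], so the basic question is whether anything more is needed.

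For linear regression with a fixed design, divergence is sufficient [7]. Under feedback, Lai and Wei [8] proved consistency of least squares when the smallest eigenvalue of the design matrix outgrows the logarithm of the largest. Least squares can fail at that boundary [8], [9]. Chen, Hu, and Ying [10] extended the sufficient condition to generalized linear models, and Pronzato [11] obtained weaker conditions on finite design spaces. With Gaussian noise and a Gaussian prior, divergence suffices at almost every parameter [12], but exceptional parameters exist [13].

Logarithmic factors also appear in finite-sample minimax lower bounds [14], [15], which do not exclude consistency at each fixed parameter. Choi and Ramamoorthi [16] discuss the gap between pairwise singularity and posterior consistency for independent data. These works do not determine whether a different prior, or a different estimator, could succeed under divergence alone.

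This paper settles that question for canonical generalized linear models with an intercept and a compact predictor set. Its contributions are as follows.

1) For categorical responses, a posterior can be almost surely consistent under divergence alone exactly when the predictor set is finite (Theorem 3).
2) An estimator can be consistent under divergence alone exactly when the predictor set has countably many *parts* (Theorem 8). Hence there is a two-parameter logistic model in which an explicit estimator is almost surely consistent and no posterior is. Unlike the example of Robins and Ritov [17], this one is finite dimensional, concerns pointwise consistency, and gives the estimator no knowledge of the design.
3) If the predictor set contains a segment, no estimator can lower the logarithm in the Lai–Wei condition (Theorem 9).
4) For binary responses with uniformly bounded logits, a similar criterion decides whether a departure from a known model can always be detected. The alternatives may be nonlinear and infinite dimensional (Theorem 11).

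Section II presents the model and treats posterior consistency. Section III treats general estimators, and Section IV treats sequential classification. Section V gives examples, and Section VI concludes the paper.

## II. Model Development From Panel Data

This section specifies the model and the notion of consistency. It then identifies the predictor sets on which a posterior can be consistent.

### A. Regression Model

The observations from all experiments are listed in order of arrival as $(x_t,y_t)$, $t\ge1$. The predictor $x_t=(1,z_t)$ lies in a compact set $\mathcal X$ that spans $\mathbb R^d$. Given $x_t$ and the past, the response $y_t\in\mathbb R^r$ has the law

$$p_\eta(y)\,\nu(dy)=e^{\langle\eta,y\rangle-A(\eta)}\,\nu(dy),\qquad \eta=\beta x_t\tag{1}$$

where $\beta$ is an $r\times d$ matrix with true value $\beta_0$. The probability measure $\nu$ is not carried by an affine hyperplane, and its cumulant function $A$ is finite on $\mathbb R^r$.

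The response is called *categorical* if $\nu$ is uniform on the origin and the $r$ unit vectors. This gives multinomial logistic regression. Gaussian linear regression and Poisson regression are also covered by (1).

A *design* is any rule that produces $x_t$ from the earlier observations and independent auxiliary random numbers. A *fixed design* is a deterministic sequence. The partial likelihood is $L_T(\beta)=\prod_{t\le T}p_{\beta x_t}(y_t)$, and a proper prior $\Pi$ has posterior proportional to $L_T\,d\Pi$.

*Remark 1:* Lagged responses, exogenous variables, and experimental conditions may all be encoded in $z_t$. If they are categorical and their combinations are dummy coded, the categorical model is the set of all positive conditional probability tensors of [1]. The positive results below cover every such encoding. The negative results use a single experiment whose predictors can be set freely in $\mathcal X$.

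### B. Accumulated Information

The Kullback–Leibler divergence between two response laws is

$$D(\eta,\eta')=A(\eta')-A(\eta)-\langle\nabla A(\eta),\eta'-\eta\rangle$$

and therefore

$$\log\frac{p_{\eta'}(y)}{p_\eta(y)}=\langle\eta'-\eta,\,y-\nabla A(\eta)\rangle-D(\eta,\eta').\tag{2}$$

On every ball of natural parameters there is a constant $\kappa\in(0,1]$ such that the eigenvalues of $\nabla^2A$ lie in $[\kappa,\kappa^{-1}]$ and

$$\kappa|\eta-\eta'|^2\le D(\eta,\eta')\le\frac{|\eta-\eta'|^2}{\kappa},\qquad \log \mathrm E_\eta\Big(\frac{p_{\eta'}}{p_\eta}\Big)^2\le\frac{|\eta-\eta'|^2}{\kappa}.\tag{3}$$

Each proof below takes $\kappa$ for a ball containing the parameters that it uses. Matrices carry the Frobenius norm.

Let $V_T(u)=\sum_{t\le T}|ux_t|^2$, and let $\lambda_T$ be the smallest eigenvalue of $\sum_{t\le T}x_tx_t^\top$. By (3), the accumulated information $\sum_{t\le T}D(\beta_0x_t,\beta x_t)$ is comparable to $V_T(\beta-\beta_0)$. By Dini's theorem on the unit sphere, it diverges for every $\beta\ne\beta_0$ exactly when $\lambda_T\to\infty$.

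*Definition 2:* An estimator or a posterior is *universally consistent* if, for every $\beta_0$ and every design, it converges to $\beta_0$ almost surely on the event $\{\lambda_T\to\infty\}$.

### C. Posterior Consistency

The second half of the next proof uses Baire category in the manner of Freedman [18].

*Theorem 3:* Let the response be categorical.

1) If $\mathcal X$ is finite, every prior whose density is bounded, and is bounded away from zero on compact sets, has a universally consistent posterior.
2) If $\mathcal X$ is infinite, no prior has a universally consistent posterior.

*Proof:* For the first assertion, let $N_x$ and $\bar y_x$ be the count and the mean response at $x$. By the martingale strong law, $\bar y_x\to\nabla A(\beta_0x)$ almost surely when $N_x\to\infty$. Suppose that $\lambda_T\to\infty$. Let $\beta_T$ maximize the concave function $\log L_T$ on the closed ball of radius $\epsilon$ about $\beta_0$.

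If $\beta_T$ is on the boundary infinitely often, then $\beta_T-\beta_0\to u\ne0$ along a subsequence. The derivative of $\log L_T$ at $\beta_T$ in the direction $-u$ is

$$\sum_xN_x\langle\nabla A(\beta_Tx)-\bar y_x,\,ux\rangle.$$

Terms with $ux=0$ vanish, and terms with bounded $N_x$ are bounded. At least one other term exists, and each such term tends to $+\infty$. Since $-u$ eventually points into the ball, this contradicts maximality. Thus $\beta_T$ is eventually a global maximizer.

For $|v|=1$, the function $\psi(s)=\log L_T(\beta_T)-\log L_T(\beta_T+sv)$ is convex, with $\psi(0)=0$ and $\psi(\epsilon)\ge\Lambda\equiv\kappa\epsilon^2\lambda_T$. It lies below $s\psi(\epsilon)/\epsilon$ on $[0,\epsilon]$ and above it afterward. Polar coordinates give

$$\frac{\int_{|\beta-\beta_T|>\epsilon}L_T\,d\beta}{\int_{|\beta-\beta_T|\le\epsilon}L_T\,d\beta}\le\frac{\int_\Lambda^\infty e^{-s}s^{rd-1}ds}{\int_0^\Lambda e^{-s}s^{rd-1}ds}\to0.$$

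The bounds on the prior density now prove the first assertion.

For the second assertion, $\Pi$ may be assumed to have full support. Choose a basis $e_1,\dots,e_d$ from $\mathcal X$ such that $e_1$ is an accumulation point of $\mathcal X$. After relabeling $e_2,\dots,e_d$, there are points

$$x^{(k)}=\sum_{i<d}c_{ki}e_i+\delta_ke_d\in\mathcal X,\qquad x^{(k)}\to e_1,\qquad 0<|\delta_k|\downarrow0.$$

Write $\beta=(\phi,b)$, where $\phi_i=\beta e_i$ for $i<d$ and $b=\beta e_d$. Fix $b^*$ with $|b^*|=3$, and put $G=\{|b-b^*|<1\}$ and $B=\{|b|<1\}$.

A *sweep* is one observation at each of $e_1,\dots,e_{d-1}$, so its law depends only on $\phi$. A *history* $h$ is a finite list of observations at the points $e_i$ and $x^{(k)}$. There are countably many histories. Let $\Pi_h$ be the posterior after $h$, and let $f_h(\phi)=\Pi_h(G\mid\phi)$.

*Case 1:* For every $h$ and every nonempty open $O$, the event $\{\phi\in O,\ f_h(\phi)<1/2\}$ has positive prior probability.

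Let $q_h(\phi)$ be the probability under $\phi$ that the posterior mass of $G$ is below $1/2$ after $h$ and some positive number of sweeps. Infinitely many sweeps determine $\phi$ and carry no further information about $b$. By martingale convergence, the posterior mass of $G$ tends to $f_h(\phi)$ for prior-almost every $\phi$. Hence $q_h=1$ on a dense set.

The function $q_h$ is an increasing limit of continuous functions, so $\{q_h=1\}$ is a dense $G_\delta$. Choose $\phi^0$ in all these sets, and let $\beta_0=(\phi^0,b^*)$. The design repeatedly sweeps, at least once, until the posterior mass of $G$ is below $1/2$, and then observes once at $e_d$. Almost surely, $\lambda_T\to\infty$ and the posterior does not converge to $\beta_0$.

*Case 2:* There are a history $h_0$ and an open ball $O$ such that $f_{h_0}\ge1/2$ almost everywhere on $O$.

Fix a history $h$ extending $h_0$. The probability of the added responses is at most one, and it is bounded below on $\{\phi\in O\}\cap G$. Therefore $f_h\ge c_h>0$ almost everywhere on $O$.

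Consider the trial that follows $h$ by $n_k=\lceil M/\delta_k^2\rceil$ sweeps, with data $Y$, and then by $n_k$ observations at $x^{(k)}$, with data $Y'$. Call the trial *misleading* if $\Pi_h(B\mid Y,Y')<1/2$. Define

$$C_k(\phi)=\{Y:\ \mathrm P_{(\phi,0)}(\text{misleading}\mid Y)>1/2\}.$$

It is claimed that there are $M,p>0$, depending on $h$, with the following property. Every nonempty open $O'\subset O$ contains, for all large $k$, a point $\phi$ such that

$$\mathrm P_\phi(C_k(\phi))>p.\tag{4}$$

To prove the claim, choose an open ball $O''$ whose closure lies in $O'$ and whose boundary is prior null. Let $\tilde\phi_i$ and $\tilde\eta$ be the empirical logits at $e_i$ and $x^{(k)}$, set to zero if a category is missing. Put

$$\tilde b=\delta_k^{-1}\Big(\tilde\eta-\sum_{i<d}c_{ki}\tilde\phi_i\Big),\qquad \Psi=\{\tilde\phi\in O'',\ |\tilde b|>3/2\}.$$

For fixed $\beta$ and $k\to\infty$, $\tilde\phi\to\phi$ in probability, and $\tilde b-b$ converges in law to $N(0,2M^{-1}\nabla^2A(\phi_1)^{-1})$. Thus $\limsup_k\mathrm P_\beta(|\tilde b-b|\ge1/2)\le C/M$ for $\phi\in O$, where $C$ depends only on $O$ and $\nu$.

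Let $H=\{\phi\in O''\}\cap G$. The definition of the posterior gives

$$\int_H\mathrm E_\beta\,\Pi_h(B\mid Y,Y')\,d\Pi_h\le\int_H\mathrm P_\beta(\Psi^c)\,d\Pi_h+\int_B\mathrm P_\beta(\Psi)\,d\Pi_h.$$

By Fatou's lemma, the upper limit of the right side is at most

$$\frac CM\,\Pi_h(\phi\in O'')\le\frac{C}{Mc_h}\,\Pi_h(H).$$

Take $M>8C/c_h$. For large $k$, some $\beta'=(\phi',b')\in H$ then satisfies $\mathrm E_{\beta'}\Pi_h(B\mid Y,Y')<1/8$. Two applications of Markov's inequality show that the event $\{\mathrm P_{\beta'}(\text{misleading}\mid Y)>1/2\}$ has $\mathrm P_{\beta'}$-probability above $1/2$.

Obtain $\phi$ from $\phi'$ by adding $\delta_kb'/c_{k1}$ to $\phi_1'$. Then $\phi\in O'$ for large $k$. The parameters $(\phi,0)$ and $\beta'$ give the same law to $Y'$, so the preceding event is $C_k(\phi)$. By (3), the second moment of the likelihood ratio of $Y$ between them is at most $e^{17M/\kappa}$ for large $k$. The Cauchy–Schwarz inequality yields (4) with $p=e^{-17M/\kappa}/4$.

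The left side of (4) is lower semicontinuous in $\phi$. By Baire's theorem, there is a point $\phi^0\in O$ that satisfies (4) for infinitely many $k$, for every $h$ extending $h_0$. Let $\beta_0=(\phi^0,0)$.

Along one infinite sequence of sweeps, $C_k(\phi^0)$ is a symmetric event in the first $n_k$ sweeps. It occurs for infinitely many $k$ with probability at least $p$. By the Hewitt–Savage law, that probability is one.

The design starts with the predictors of $h_0$. If the responses differ from those of $h_0$, it cycles through the basis forever. Otherwise, it repeats the following round from the current history: sweep until the first $C_k(\phi^0)$ occurs, take $n_k$ observations at $x^{(k)}$, and observe once at $e_d$.

Then $\lambda_T\to\infty$ almost surely, and each round is misleading with conditional probability above $1/2$. By the conditional Borel–Cantelli lemma, the posterior mass of $B$ falls below $1/2$ infinitely often, almost surely on the event that $h_0$ occurs. This event has positive probability. □

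*Remark 4:* The factorization prior of [1] has singular components, so the first assertion does not apply to it. The second assertion concerns almost sure convergence. It is compatible with almost-everywhere results such as [12], whose exceptional set depends on the design.

## III. Estimation and Inference

This section constructs an estimator that succeeds on more predictor sets than any posterior. It then shows that no estimator is universally consistent on the remaining sets.

### A. Parts of the Predictor Set

The following notion is Thompson's equivalence on a cone [19], applied to the functions $|\langle u,\cdot\rangle|$.

*Definition 5:* Vectors $u,v\in\mathbb R^d$ belong to the same *part* of $\mathcal X$ if there is $C<\infty$ such that

$$C^{-1}|\langle u,x\rangle|\le|\langle v,x\rangle|\le C|\langle u,x\rangle|\quad\text{for all }x\in\mathcal X.$$

Let $\|v\|_u$ be the least $C\ge0$ for which the upper inequality holds. The vectors with $\|v\|_u<\infty$ form a subspace that contains $u$ and depends only on the part of $u$. On this subspace, $\|\cdot\|_u$ is a norm, and hence is equivalent to the Euclidean norm.

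If there are countably many parts, let $\mathcal W_0$ be the union of countable symmetric dense subsets of these subspaces. Then, for every $u$ and $\gamma>0$, there are vectors $w\in\mathcal W_0$ arbitrarily close to $u$ such that

$$|\langle w-u,x\rangle|\le\gamma|\langle u,x\rangle|\quad\text{for all }x\in\mathcal X.\tag{5}$$

If there are uncountably many parts, let $\mathcal W_0$ be empty.

### B. Estimation by Bayes Factors

Let $\mathcal W$ be the set of matrices of norm at most one whose rows lie in $\mathcal W_0\cup\mathbb Q^d$. Choose a positive symmetric probability mass function $\pi$ on $\mathcal W$ such that $\pi(w)\ge cT^{-rd-2}$ whenever $Tw$ has integer entries, with $c>0$ fixed. This is possible because there are at most $(2T+1)^{rd}$ such matrices. Define

$$BF_T(\beta)=\sum_{w\in\mathcal W}\pi(w)\frac{L_T(\beta+w)}{L_T(\beta)},\qquad \Phi_T(\beta)=|\beta|+\max_{t\le T}BF_t(\beta).\tag{6}$$

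Both functions are continuous. Let $\hat\beta_T$ be the first rational matrix, in a fixed enumeration, with $\Phi_T(\hat\beta_T)\le\inf\Phi_T+1$.

The Bayes factor in (6) is a mixture martingale of Robbins type [20]. The running maximum retains all earlier evidence against $\beta$, whereas a posterior allows later data to cancel it.

*Proposition 6:* Under every design, almost surely, the sequence $\hat\beta_T$ is bounded and each of its limit points $\beta$ has the following properties.

1) $V_T(\beta_0-\beta)=O(\log T)$.
2) $V_T(\beta_0-\beta)=O(1)$ if $\mathcal X$ has countably many parts.

*Proof:* The sequence $BF_T(\beta_0)$ is a nonnegative martingale, so $K=\sup_TBF_T(\beta_0)$ is almost surely finite. The rest of the argument is pathwise.

Since $\Phi_T(\hat\beta_T)\le|\beta_0|+K+1$, the estimates are bounded. Since $\Phi_T$ is continuous in $\beta$ and nondecreasing in $T$, every limit point $\beta$ satisfies

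$$\sup_TBF_T(\beta)<\infty.\tag{7}$$

Put $M_T(w)=\sum_{t\le T}\langle wx_t,\,y_t-\nabla A(\beta_0x_t)\rangle$. Applying (2) and (3) to the term $-w$ of $BF_T(\beta_0)$ gives

$$M_T(w)\ge-\kappa^{-1}V_T(w)-\log(K/\pi(w)).$$

Applying them to the term $w$ of $BF_T(\beta)$ then gives

$$\log BF_T(\beta)\ge\sum_{t\le T}\langle wx_t,\nabla A(\beta_0x_t)-\nabla A(\beta x_t)\rangle-\frac2\kappa V_T(w)-\log\frac K{\pi(w)^2}.$$

Let $u=\beta_0-\beta$ and $\gamma=\kappa^2/4$. Fix $0<\rho\le\kappa^2/32$ with $|\rho u|<1$. Suppose that $w\in\mathcal W$ satisfies

$$V_T(w-\rho u)\le\gamma^2\rho^2V_T(u).\tag{8}$$

By the Cauchy–Schwarz inequality, the sum above is at least $\rho(\kappa-\gamma/\kappa)V_T(u)$. Also, $V_T(w)\le4\rho^2V_T(u)$. Hence

$$\log BF_T(\beta)\ge\tfrac12\rho\kappa V_T(u)-\log(K/\pi(w)^2).\tag{9}$$

For the first assertion, obtain $w$ by rounding the entries of $\rho u$ to multiples of $1/T$. Then $V_T(w-\rho u)=O(1/T)$, so (8) holds for large $T$ unless $V_T(u)$ is identically zero. Equations (7) and (9) give $V_T(u)=O(\log T)$.

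For the second assertion, apply (5) to each row of $\rho u$. This gives a single $w$ that satisfies (8) for all $T$. Equations (7) and (9) then bound $V_T(u)$. □

### C. Existence of Consistent Estimators

The converse rests on the ability of feedback to imitate a fixed design at a different parameter. Section IV also uses this fact, so it is stated for an arbitrary predictor space.

Let the natural parameter at $x$ be $\eta_0(x)$ under a null model and $\eta_0(x)+f_u(x)$ under an alternative $u$ in a complete metric space. The functions $\eta_0$ and $f_u$ are uniformly bounded, and $u\mapsto f_u(x)$ is continuous for each $x$. A nonempty set $F$ of alternatives is called *unbalanced* if the following holds. For every open $U$ meeting $F$ and every $\epsilon>0$, there are $u,u'\in U\cap F$ and a predictor $x$ with

$$|f_{u'}(x)|<\epsilon|f_u(x)|.\tag{10}$$

*Lemma 7:* If an unbalanced set exists, then for every $\delta>0$ there is a product $\Omega$ of finite sets with the following properties.

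1) Each $\omega=(\omega_1,\omega_2,\dots)\in\Omega$ determines an alternative $u_\omega$ and a fixed design with $\sum_t|f_{u_\omega}(x_t)|^2=\infty$. This design consists of finite stages, and stage $s$ depends only on $\omega_1,\dots,\omega_s$.
2) There is a feedback design that selects $\omega_s$ during stage $s$ and uses the predictors belonging to the selected $\omega$.
3) Let $P$ be the law of $(\omega,y_1,y_2,\dots)$ under the null model and the feedback design. Let $Q$ be its law when $\omega$ is uniform and the responses follow $u_\omega$ under its fixed design. Then $\|P-Q\|_{TV}\le\delta$.

*Proof:* Let $F$ be unbalanced, $R=2+\sup|f_u(x)|^2$, and $\delta_s=\delta2^{-s-1}$. Stage $s$ starts from an open set $W_0$ meeting $F$, which is the whole space when $s=1$. Choose an integer $N\ge e^{R/\kappa}/\delta_s^2$ depending only on $s$, and choose $\epsilon$ with $NR\epsilon^2\le\kappa\delta_s^2$.

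For $i=1,\dots,N$, apply (10) in $W_{i-1}$ to obtain $u_i$, $u_i'$, and $x^{(i)}$. Choose an integer $n_i$ with $1<n_i|f_{u_i}(x^{(i)})|^2<R$. The open set

$$W_i=\{u\in W_{i-1}:\ n_i|f_u(x^{(i)})|^2<R\epsilon^2\}$$

contains $u_i'$, so the construction continues. Let $U_i$ be an open ball about $u_i$, with radius at most $\delta_s$ and closure in $W_{i-1}$, on whose closure

$$n_i|f_u(x^{(i)})|^2>1,\qquad n_i|f_u(x^{(i)})-f_{u_i}(x^{(i)})|^2\le\kappa\delta_s^2.\tag{11}$$

Block $i$ consists of $n_i$ observations at $x^{(i)}$. If $\omega_s=j$, the stage consists of blocks $1,\dots,j$, and the next stage starts from $U_j$. The closures of the nested balls along $\omega$ have one common point $u_\omega$. By (11), each stage contributes more than one to $\sum_t|f_{u_\omega}(x_t)|^2$.

Define the *reference law* of a stage as follows. The index $j$ is uniform, blocks $1,\dots,j-1$ follow the null model, and block $j$ follows $u_j$. Let $Q^*$ be the law under which every stage has its reference law.

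Given $\omega$, the divergence from the reference law of stage $s$ to its law under $u_\omega$ is at most $2\delta_s^2$. This follows from (3), (11), and $u_\omega\in W_{j-1}$. Pinsker's inequality gives $\|Q-Q^*\|_{TV}\le\sum_s\delta_s$.

It remains to define the feedback design. Let $\Lambda_i$ be the likelihood ratio of block $i$ for $u_i$ against the null model, and let $S_j=\Lambda_1+\dots+\Lambda_j$. Draw $\xi$ uniformly from $[0,1]$. Run the blocks in order, and stop at the first $j$ with $S_j\ge N\xi$, or at $N$ if there is none.

Relative to the null law of the first $j$ blocks, the reference law assigns density $\Lambda_j/N$ to the index $j$. The feedback design assigns at least

$$\frac{\min(S_j,N)-\min(S_{j-1},N)}N$$

and this quantity does not exceed $\Lambda_j/N$. The two laws therefore have a common minorant of mass $\mathrm E\min(S_N,N)/N$.

Under the null model, the $\Lambda_i$ are independent, with mean one and variance at most $e^{R/\kappa}$. The common mass is thus at least $1-\delta_s$. Coupling the stages successively gives $\|P-Q^*\|_{TV}\le\sum_s\delta_s$, which completes the proof. □

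For $u\in\mathbb R^d$, let $\beta[u]$ denote the matrix with first row $u$ and all other rows zero.

*Theorem 8:* For the model (1), the following statements are equivalent.

1) $\mathcal X$ has countably many parts.
2) A universally consistent estimator exists.
3) Some estimator converges to $\beta_0$ in probability for every $\beta_0$ and every design under which $\lambda_T\to\infty$ on every realization.

*Proof:* Since $V_T(u)\ge\lambda_T|u|^2$, Proposition 6 shows that 1) implies 2). Clearly, 2) implies 3).

Suppose that there are uncountably many parts. Choose one representative of each part in the closed unit ball. Let $F$ be the set of representatives that are condensation points of this collection. Only countably many representatives are omitted, so every open set meeting $F$ contains two points of $F$. These points lie in different parts. Hence $F$ is unbalanced for $\eta_0=0$ and $f_u(x)=\beta[u]x$.

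Apply Lemma 7 with $\delta=2^{-d-2}$. The fixed design of $\omega$ has infinite information in the direction $u_\omega$, and it remains to supply information in the other directions. Let

$$\mathcal N_\omega=\Big\{v\in\mathbb R^d:\ \sum_t\langle v,x_t\rangle^2<\infty\Big\}.$$

This is a subspace that does not contain $u_\omega$.

Fix a basis $e_1,\dots,e_d$ from $\mathcal X$. For $S\subset\{1,\dots,d\}$, augment the design by one observation at each $e_i$, $i\in S$, after every stage. The augmented design has $\lambda_T\to\infty$ exactly when the map

$$\mathcal N_\omega\ni v\mapsto(\langle v,e_i\rangle)_{i\in S}\tag{12}$$

is injective. This is a Borel condition on $\omega$, and it holds for the full index set. Hence some fixed $S$ is inclusion-minimal with this property on a set of uniform measure at least $2^{-d}$. Choose a compact subset $\Omega_0$ of that set with measure at least $2^{-d-1}$.

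For $\omega\in\Omega_0$, minimality makes (12) a bijection onto $\mathbb R^S$. There is therefore $u'_\omega\in u_\omega+\mathcal N_\omega$ orthogonal to every $e_i$ with $i\in S$. It is nonzero because $u_\omega\notin\mathcal N_\omega$.

Extend $P$ and $Q$ by independent responses with law $\nu$ at the added observations. Their distance is unchanged. By (3) and Kakutani's theorem [5], $Q(\cdot\mid\omega)$ is equivalent to the law of the responses under $\beta[u'_\omega]$ and the augmented fixed design.

Modify the augmented feedback design so that it cycles through the basis as soon as $(\omega_1,\dots,\omega_s)$ has no extension in $\Omega_0$. Since $\Omega_0$ is closed, $\lambda_T\to\infty$ on every realization. Nothing changes on $\{\omega\in\Omega_0\}$.

Suppose that $\tilde\beta_T$ satisfies 3). Consistency at zero under the modified design gives $\epsilon_T\to0$ such that

$$P(\omega\in\Omega_0,\ |\tilde\beta_T|>\epsilon_T)\to0.$$

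For each $\omega\in\Omega_0$, consistency at $\beta[u'_\omega]\ne0$ and equivalence give $Q(|\tilde\beta_T|>\epsilon_T\mid\omega)\to1$. Consequently,

$$\lim_TQ(\omega\in\Omega_0,\ |\tilde\beta_T|>\epsilon_T)\ge2^{-d-1}.$$

This contradicts $\|P-Q\|_{TV}\le2^{-d-2}$. □

### D. Required Growth of Information

When a predictor can vary over an interval, the growth that must replace divergence can be found exactly.

*Theorem 9:* Suppose that $\mathcal X$ contains a nondegenerate segment, and let $g$ be a positive sequence. Consider all pairs of a parameter and a design under which, almost surely, $\lambda_T\ge g(T)$ for all large $T$.

1) If $\limsup_Tg(T)/\log T=\infty$, then $\hat\beta_T\to\beta_0$ almost surely for every such pair.
2) Otherwise, no estimator is consistent in probability for all such pairs. This remains true when the design is restricted to one known deterministic feedback rule.

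*Proof:* The first assertion follows from Proposition 6.

For the second, write the segment as $\{x^0+\zeta x^1:|\zeta|\le1\}$. Complete $x^0,x^1$ to a basis by $e_3,\dots,e_d\in\mathcal X$, and fix $\epsilon\in(0,1]$. For $a\in[-1,1]$, define $u_a$ by

$$\langle u_a,x^0+\zeta x^1\rangle=\epsilon(\zeta-a),\qquad\langle u_a,e_i\rangle=0\quad(i\ge3).$$

Round $n$ takes one observation at $x^0+\zeta_nx^1$ and one at each of $e_3,\dots,e_d$. Here $\zeta_n$ is the posterior mean of $a$ after $n-1$ rounds, for the family $\beta[u_a]$ and a uniform prior.

Let $P$ be the law of the data under $\beta=0$, let $Q_a$ be their law under $\beta[u_a]$, and let $Q=\frac12\int Q_a\,da$. Only the first coordinate of the first response in each round is informative. Denote it by $y_n$, and restrict $A$ to its first coordinate. The log likelihood ratio is

$$\ell_n(a)=\sum_{i\le n}\big(\eta_iy_i-A(\eta_i)\big),\qquad\eta_i=\epsilon(\zeta_i-a).$$

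It satisfies $\ell_n''\le-\kappa\epsilon^2n$, where $\kappa$ does not depend on $\epsilon$. Let $\hat a_n$ maximize $\ell_n$ on $[-1,1]$, and let $\mathrm E_n$ denote posterior expectation. Integration by parts gives

$$\kappa\epsilon^2n\,\mathrm E_n(a-\hat a_n)^2\le-\mathrm E_n\big[(a-\hat a_n)\ell_n'(a)\big]\le1.\tag{13}$$

Thus $\mathrm E_{n-1}\eta_n=0$ and $\mathrm E_{n-1}\eta_n^2=O(1/n)$, uniformly in the data. A second-order Taylor expansion in $L^2(\nu)$ shows that the predictive density $q_n=\mathrm E_{n-1}p_{\eta_n}$ satisfies $\|q_n-1\|_{L^2(\nu)}\le C/n$. Therefore

$$m_n=\prod_{i\le n}q_i(y_i)=\frac12\int e^{\ell_n(a)}da$$

is an $L^2$-bounded martingale under $P$. Both $\sum(q_i(y_i)-1)$ and $\sum(q_i(y_i)-1)^2$ converge almost surely, so the limit of $m_n$ is positive. Hence $P$ and $Q$ are equivalent.

The information is estimated next. For almost every $a$, the following statements hold $Q_a$-almost surely. The score $\ell_n'(a)$ is a martingale whose increments have uniformly bounded conditional exponential moments, so it is $O(\sqrt{n\log\log n})$. Strong concavity and (13) give

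$$\zeta_n-a=O\big(\sqrt{\log\log n/n}\big),\qquad\log m_n\le\ell_n(a)-\tfrac12\log n+O(\log\log n).\tag{14}$$

The second bound follows by integrating the quadratic upper bound on $\ell_n$ about $a$. Since $m_n$ has a positive limit, $\ell_n(a)\ge(\frac12-o(1))\log n$. On the other hand, the martingale strong law gives

$$\ell_n(a)=\sum_{i\le n}\eta_i\big(y_i-A'(\eta_i)\big)+\sum_{i\le n}D(\eta_i,0)\le(\kappa^{-1}+o(1))\sum_{i\le n}\eta_i^2+O(1).$$

By (14), the average $\bar\zeta_n$ satisfies $n(\bar\zeta_n-a)^2=O(\log\log n)$. It follows that

$$s_n\equiv\sum_{i\le n}(\zeta_i-\bar\zeta_n)^2\ge\Big(\frac\kappa{2\epsilon^2}-o(1)\Big)\log n.$$

In the chosen basis, the design matrix is block diagonal. Its leading $2\times2$ block has determinant $ns_n$ and trace at most $2n$, and its other diagonal entries equal $n$. Hence $\liminf\lambda_T/\log T\ge c/\epsilon^2$, where $c>0$ does not depend on $\epsilon$. By equivalence, this also holds $P$-almost surely.

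Choose $\epsilon$ with $c/\epsilon^2>\limsup g(T)/\log T$. An estimator that converges to zero in $P$-probability also converges to zero in $Q$-probability. The parameters $\beta[u_a]$ are bounded away from zero, so this estimator cannot be consistent at almost all of them. □

*Remark 10:* The feedback rule is of the type used against least squares in [8] and [9], and for minimax bounds in [14] and [15]. The equivalence of $P$ and $Q$ on the infinite horizon is what excludes pointwise consistency of every estimator.

## IV. Sequential Classification

This section considers the detection of a departure from a known nominal model, such as the onset of combustion instability studied in [1]. Linearity is no longer required.

Let the response be binary, and let the predictors lie in any measurable space. The nominal logit is $\eta_0(x)$. The alternative logits are $\eta_0(x)+f_u(x)$, where $u$ ranges over a complete separable metric space. All these functions are uniformly bounded, measurable in $x$, and continuous in $u$.

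Two alternatives $u,v$ belong to the same *signed part* if $f_v(x)=c(x)f_u(x)$ for a function $c$ lying between two positive constants. A *detector* is a stopping rule, and stopping under the nominal model is a false alarm.

*Theorem 11:* In this setting, the following dichotomy holds.

1) If there are countably many signed parts, then for every $p_F\in(0,1)$ some detector has false alarm probability at most $p_F$ under every design. Under every alternative $u$ and every design, it stops almost surely on $\{\sum_tf_u(x_t)^2=\infty\}$.
2) If there are uncountably many signed parts, consider any detector that stops almost surely for every $u$ and every fixed design with $\sum_tf_u(x_t)^2=\infty$. The supremum of its false alarm probability over designs is one.

*Proof:* For the first assertion, choose representatives $u_j$ of the signed parts. Form a Bayes factor against the nominal model from a prior that charges every logit $\eta_0+f_{u_j}/m$, with $j,m\ge1$. Stop when it reaches $1/p_F$. The maximal inequality for nonnegative martingales bounds the false alarm probability.

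Suppose that $f_u=c(\cdot)f_{u_j}$ with $c\ge c_0>0$ and $c$ bounded, and put $w_t=f_{u_j}(x_t)/m$. By (2) and (3), the log likelihood ratio of component $(j,m)$ under $u$ is at least

$$(\kappa c_0m-\kappa^{-1})\sum_{t\le T}w_t^2+M_T$$

where $M_T$ is a martingale with predictable variance at most $\sum_{t\le T}w_t^2$. For large $m$, this tends to infinity almost surely on $\{\sum_tf_u(x_t)^2=\infty\}$.

For the second assertion, form $F$ from representatives of the signed parts, as in the proof of Theorem 8. If $F$ is unbalanced, Lemma 7 applies. The detector stops with $Q$-probability one, and hence with $P$-probability at least $1-\delta$.

If $F$ is not unbalanced, there are an open $U$ meeting $F$ and $\epsilon>0$ such that $|f_v(x)|\ge\epsilon|f_u(x)|$ for all $u,v\in U\cap F$ and all $x$. Any two distinct points of $U\cap F$ must then have opposite signs at some predictor. The stages of Lemma 7 are replaced as follows, starting from $U$.

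At stage $s$, choose two points $u_+,u_-$ of $F$ in the current open set. Choose a predictor $x$ at which they change the nominal success probability by $\Delta_+>0$ and $\Delta_-<0$, respectively. Both changes are comparable in size to $\Delta=\max|\Delta_\pm|$, with uniform constants. For a small fixed $\gamma>0$, take

$$n=\max\{1,\lfloor\gamma/(s\Delta^2)\rfloor\}$$

observations at $x$, so that $n\Delta^2\ge\gamma/(2s)$.

Under the reference law, a sign $\sigma$ is drawn with $\mathrm E\Delta_\sigma=0$, and the responses follow $u_\sigma$. The feedback design first observes the responses and then draws $\sigma$ from its reference conditional law.

Let $v$ be the nominal response variance at $x$, which is at least a constant $v_0>0$. The chi-square divergence of the reference law from the nominal law of the stage is

$$\mathrm E\big(1+\Delta_\sigma\Delta_{\sigma'}/v\big)^n-1$$

where $\sigma'$ is an independent copy of $\sigma$. It vanishes if $n=1$. If $n>1$ and $\gamma\le v_0$, it is at most $(\gamma/(sv_0))^2$, because $(1+t)^n\le1+nt+(nt)^2$ for $|nt|\le1$. The chain rule for relative entropy and Pinsker's inequality give $\|P-Q^*\|_{TV}\le\gamma/v_0$.

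The next stage starts from a ball about $u_\sigma$, with radius at most $\delta_s$ and closure in the current open set. Choose it so small that every $u$ in its closure gives the responses a law within $\delta_s$ of that under $u_\sigma$, and satisfies $|f_u(x)|\ge|f_{u_\sigma}(x)|/2$.

Each sign sequence now determines a fixed design and a limiting alternative $u$. Stage $s$ contributes at least a constant multiple of $1/s$ to $\sum_tf_u(x_t)^2$, so this sum diverges. Mixing over the reference law of the signs gives a law $Q$ with $\|P-Q\|_{TV}\le\gamma/v_0+\sum_s\delta_s$. This bound can be made arbitrarily small, and the conclusion follows as before. □

## V. Examples

This section evaluates the criteria for several sets $\mathcal Z$, with $\mathcal X=\{1\}\times\mathcal Z$.

1) *One real predictor:* The affine functions with no zero in $\mathcal Z$ form one part. For each $a\in\mathcal Z$, the nonzero multiples of $z-a$ form another. Theorems 3 and 8 therefore give Table I. Logistic regression on $\mathcal Z=\{0,1,\frac12,\frac14,\dots\}$ belongs to the middle row. Every Cantor set, however thin, belongs to the last row.

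TABLE I
UNIVERSAL CONSISTENCY FOR A CATEGORICAL RESPONSE AND ONE REAL PREDICTOR

| Compact set $\mathcal Z$ | Attained by some posterior | Attained by some estimator |
|---|---|---|
| Finite | Yes | Yes |
| Countably infinite | No | Yes |
| Uncountable | No | No |

2) *Uncountable sets in any dimension:* Some coordinate $z_j$ takes uncountably many values $a$. The functions $z_j-a$ have different zero sets, so no universally consistent estimator exists.

3) *Sequences in the plane:* Here cardinality does not decide the question. On $\{0\}\cup\{(k^{-1},k^{-2})\}_{k\ge1}$, the part of $u_0+u_1z_1+u_2z_2$ is determined by the position of its first nonzero coefficient and its finite zero set. Thus $\hat\beta_T$ is universally consistent. On the spiral $\{0\}\cup\{k^{-1}(\cos k,\sin k)\}_{k\ge1}$, the directions are dense, so nonproportional linear functions lie in different parts. No estimator is universally consistent there.

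4) *Tensor models with unboundedly many lags:* Let the response be binary, with countably many categorical predictors and uniformly bounded logits. Suppose that the nominal model and each alternative depend on finitely many predictors. A signed part is then determined by a finite set of predictors and a finite table of signs, so the first assertion of Theorem 11 applies.

## VI. Conclusion and Future Work

For canonical generalized linear models on a compact predictor set, divergence of the accumulated information permits consistent estimation under every design exactly when the set has countably many parts. For categorical responses, a posterior attains this almost surely only on finite sets. When the set contains a segment, no estimator can work with information of order $\log T$.

The following topics remain open.

1) The information growth required on sets with uncountably many parts and no segment.
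2) The analog of Theorem 8 when the feedback rule is known.
3) Posterior consistency in probability on infinite sets with countably many parts.
4) A criterion for estimation in the nonlinear families of Section IV.
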